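# The Sparsest Graphs for Greedy Multi-vector Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

A graph index can serve multi-vector queries by running greedy search with the Chamfer distance. The guarantee of Gollapudi et al. (2025) for this method weakens with the asymmetry of the query and can become void. We ask how many edges are needed if greedy search must succeed on *every* query. For $n$ documents of at most $k$ vectors each, we give two answers:

- A convex form of α-reachability characterizes the graphs on which each greedy step contracts the error by a factor α. In any metric, the sparsest such graph can be approximated within $O(k+\log n)$. We prove matching NP-hardness for all $k$ up to polylog $n$.
- For fixed $k$ and doubling dimension, we determine the worst-case degree needed for $c$-approximate search, for every aspect ratio $\Delta$ and query length. For queries of unrestricted length it is $\Theta(\log^k\Delta)$ when $c\le k/(k-1)$ and $\Theta(\log^{k-1}\Delta)$ when $c>k/(k-1)$.

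## 1. Introduction

In multi-vector retrieval (Khattab & Zaharia, 2020), documents and queries are collections of vectors, called tokens. The Chamfer distance $D(q,p)$ charges each token of the query $q$ its distance to the nearest token of the document $p$. A graph index has one vertex per document, and answers a query by walking to closer and closer documents.

Several systems follow this plan (Tian et al., 2026; Gowda et al., 2026). Three lines of work bear on which edges they should keep:

- **Single-vector graphs.** Indyk & Xu (2023) proved that α-reachability gives approximation factor $\frac{\alpha+1}{\alpha-1}$, with degree $O(\log\Delta)$ in doubling metrics. Lu & Tao (2025) showed that this degree is necessary. The sparsest α-reachable graph has approximation threshold $\Theta(\log n)$ (Khanna et al., 2025; Conway et al., 2026), now attainable in $\tilde O(n^2)$ time (Chen & Zhang, 2026). These algorithms reduce to Set Cover, which works because a single edge suffices for each target.
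- **Quasimetric reachability.** Gollapudi et al. (2025) carry α-reachability over to the Chamfer distance. For sets of size at most $k$ and $\alpha>k^2$, they obtain the factor $\frac{\alpha+\beta k}{\alpha-k^2}+\epsilon$, where $\beta=D(a,q)/D(q,a)$ and $a$ is the nearest document. The index has no control over $\beta$. It is usually small in their measurements, but exceeds $10^4$ on three of their four datasets.
- **Query-time weights.** Yin et al. (2025) and Ma & Mao (2026) use Pareto pruning to index objects with a fixed list of components, which the query weights. This work is mainly empirical.

The dependence on the query is real. On the line, take $v=\{0,M\}$, $t=\{2,M\}$ and $u=\{1,2M\}$ for large $M$, and delete the edge $u\to v$ from the complete graph. The result is $(M/2)$-reachable under $D$. Yet the query $\{0\}$ is stuck at $u$, at distance 1, while $v$ is at distance 0. This leads to our question:

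*How sparse can a graph be if greedy Chamfer search on it succeeds for every query?*

**Our Results:**

1. **A characterization.** The right condition is that some *mixture* of the neighbors of $u$ be α times closer than $u$ to each token of the target (Lemma 3.2). It gives the single-vector factor $\frac{\alpha+1}{\alpha-1}$ for every $\alpha>1$, with no dependence on $\beta$ or $k$.
2. **Nearly sparsest graphs in any metric.** We approximate the sparsest such graph within $O(k+\log n)$ and prove that both terms are necessary (Theorems 3.3 and 3.4). We also compute, in polynomial time, the exact worst-case approximation factor of greedy search on any given graph.
3. **The optimal degree in doubling metrics.** We prove matching upper and lower bounds, which change abruptly at approximation factor $k/(k-1)$ (Theorem 3.5).

To our knowledge, these are the first tight bounds on the sparsity of Chamfer search graphs. The work is theoretical, and we report no experiments.

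## 2. Preliminaries

The dataset $P$ consists of $n\ge2$ nonempty documents, each with at most $k$ tokens. All their tokens together form a metric space $(T,m)$. When discussing the *aspect ratio* $\Delta$, we scale the nonzero distances of $T$ into $[1,\Delta]$. The *doubling dimension* of $T$ is the least $\lambda$ such that every ball is covered by $2^\lambda$ balls of half its radius.

A query $q$ is a finite nonempty multiset in any metric space containing $T$. Repeated tokens act as weights. We write

$$m(x,p)=\min_{y\in p}m(x,y),\qquad D(q,p)=\sum_{x\in q}m(x,p),\qquad \mathrm{OPT}(q)=\min_{p\in P}D(q,p).$$

In a directed graph on $P$, let $N[u]$ consist of $u$ and its out-neighbors. Greedy search moves to the best out-neighbor as long as this strictly decreases $D(q,\cdot)$. It stops at a *local optimum*.

**Definition 2.1** (Correct graph). A graph is *$(c,\ell)$-correct* if $D(q,u)\le c\cdot\mathrm{OPT}(q)$ whenever $|q|\le\ell$ and $u$ is a local optimum for $q$. It is *$c$-correct* if this holds for all $\ell$.

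This is the multi-vector analogue of the proximity graphs of Lu & Tao (2025). We obtain correctness and speed from a one-step inequality, following Indyk & Xu (2023).

**Lemma 2.2** (Convergence). *Let $0<\rho<1\le c$ and $0<\epsilon\le1$. Suppose that a query $q$ satisfies, at every vertex $u$,*

$$\min_{t\in N[u]}D(q,t)\le\rho\,D(q,u)+(1-\rho)\,c\cdot\mathrm{OPT}(q).$$

*Then every local optimum is $c$-approximate. Greedy search reaches a $(c+\epsilon)$-approximate document within $s=\lceil\log_{1/\rho}((1+4c|q|\Delta)/\epsilon)\rceil$ steps.*

*Proof.* At a local optimum the left side equals $D(q,u)$, which gives the first claim. The initial distance is at most $\mathrm{OPT}+|q|\Delta$. After $s$ steps the distance is therefore at most $c\cdot\mathrm{OPT}+\rho^s(\mathrm{OPT}+|q|\Delta)$.

If $\mathrm{OPT}\ge1/(4c)$, this is at most $(c+\epsilon)\mathrm{OPT}$. Otherwise it is below $1/2$, as is OPT. For each query token, its nearest tokens in the current and optimal documents are then less than 1 apart, so they coincide. The current document is thus optimal. □

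**Attaching query tokens.** Let $y,z\in T$ and $a,b\ge0$ with $a+b\ge m(y,z)$. Join a new point $x$ to $y$ and $z$ by edges of lengths $a$ and $b$. Take shortest paths, and identify points at distance zero. Distances within $T$ do not change, and for every document $p$,

$$m(x,p)=\min\{a+m(y,p),\ b+m(z,p)\}.\tag{1}$$

Any number of points can be attached at once.

## 3. Main Theoretical Results

**Definition 3.1** (Convex α-reachability). Let $\alpha>1$. A graph is *convexly α-reachable* if for all $u,v\in P$ there is a distribution $\mu$ on $N[u]$ such that

$$\mathbb E_{t\sim\mu}\,m(y,t)\le m(y,u)/\alpha\qquad\text{for every }y\in v.$$

For $k=1$ this is ordinary α-reachability. For larger $k$, mixtures can save exponentially many edges. In a uniform metric, consider the $2^k$ documents that pick one token from each of $k$ pairs. The hypercube on them has degree $k$ and is convexly $\frac{k}{k-1}$-reachable. Requiring a single $t$ in place of $\mu$ would force the complete graph.

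**Lemma 3.2** (Characterization). *A graph is convexly α-reachable if and only if, for every vertex $u$ and query $q$,*

$$\min_{t\in N[u]}D(q,t)\le\tfrac1\alpha D(q,u)+\left(1+\tfrac1\alpha\right)\mathrm{OPT}(q).\tag{2}$$

*For the "if" direction, queries with $\mathrm{OPT}(q)=0$ suffice.*

Hence the same graphs arise if we enlarge the coefficient of OPT, or confine queries to a fixed ambient space such as $\mathbb R^d$. By Lemma 2.2, these graphs are $\frac{\alpha+1}{\alpha-1}$-correct and greedy search on them converges in logarithmically many steps.

**Theorem 3.3** (Nearly sparsest graphs). *Given a dataset with rational distances and rational $\alpha,c>1$, a Las Vegas algorithm constructs in expected polynomial time:*

1. *a convexly α-reachable graph in which each vertex has at most $O(k+\log n)$ times its least possible out-degree in such a graph;*
2. *a $c$-correct graph in which each vertex has at most $O(k^2+\log n)$ times its least possible out-degree in such a graph.*

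*Moreover, the least $c\in[1,\infty]$ for which a given graph is $c$-correct can be computed in deterministic polynomial time.*

The running times are polynomial in $k$ as well as $n$, and there is no assumption on the dimension. The first factor is the best possible.

**Theorem 3.4** (Hardness). *Fix a rational $\alpha>1$. It is NP-hard to approximate the least number of edges, or the least maximum out-degree, of a convexly α-reachable graph:*

1. *within $\delta\log n$ for some constant $\delta>0$, even when $k=1$;*
2. *within $k/64$, for any polynomial-time computable $k=k(n)$ with $64\le k\le(\log n)^{O(1)}$.*

*The same holds for $c$-correct graphs, for every fixed rational $c>1$.*

The first item is in essence the single-vector hardness of Khanna et al. (2025) and Conway et al. (2026). The second shows that the multi-vector problem is harder to approximate than Set Cover once $k\gg\log n$.

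We next ask how large the optimum can be. A bound on the doubling dimension of the *documents*, the parameter of Gollapudi et al. (2025), does not help once all queries are allowed. Take $p_i=\{x_i,y_i\}$, where $m(x_i,x_j)=1$ and $m(y_i,y_j)=|i-j|$ for $i\ne j$, and the two groups are at distance $n$. Then $D(p_i,p_j)=1+|i-j|$ is doubling, but the queries $\{x_i\}$ force the complete graph. We therefore bound the dimension of the *tokens*.

**Theorem 3.5** (Optimal degree). *Fix $k\ge2$, $c>1$ and $\lambda\ge\lambda_0$, where $\lambda_0$ is an absolute constant. For $\Delta\ge2$ and $2\le\ell\le\infty$, put $L=\log_2\Delta$, $\Lambda=\log_2\min\{\ell,\Delta\}$, and*

$$F=\begin{cases}L\Lambda^{k-2}&\text{if }c>\frac{k}{k-1},\\[2pt] L\Lambda^{k-2}+\Lambda^k&\text{if }c\le\frac{k}{k-1}.\end{cases}$$

*Every dataset whose tokens have doubling dimension at most $\lambda$ and aspect ratio at most $\Delta$ has a $(c,\ell)$-correct graph of maximum out-degree $O(F)$. On it, greedy search reaches a $c$-approximate document in $O(\log(|q|\Delta))$ steps whenever $|q|\le\ell$. Conversely, on some such dataset every $(c,\ell)$-correct graph has average out-degree $\Omega(F)$.*

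For example, let $k=2$ and $\ell=\infty$. Any factor above 2 costs degree $\Theta(\log\Delta)$, as for single vectors, while factor 2 costs $\Theta(\log^2\Delta)$. The hidden constants depend on $k$, $c$ and $\lambda$, and grow at least exponentially with $k$. For long documents, Theorem 3.3 is the relevant result.

## 4. Theoretical Analysis

### 4.1. Proof of Lemma 3.2

Suppose the graph is convexly α-reachable. Let $v$ be optimal for $q$, and take the distribution $\mu$ for $(u,v)$. For $x\in q$ with nearest token $y\in v$,

$$\mathbb E\,m(x,t)\le m(x,v)+\frac{m(y,u)}\alpha\le m(x,v)+\frac{m(x,v)+m(x,u)}\alpha.$$

Summing over $x$ gives (2), since a minimum is at most a mean.

Conversely, suppose no distribution exists for $(u,v)$. By the minimax theorem there are weights $w_y\ge0$ with

$$\sum_{y\in v}w_y\big(\alpha\,m(y,t)-m(y,u)\big)>0\qquad\text{for all }t\in N[u].\tag{3}$$

The inequalities are strict and homogeneous, so the weights can be taken to be integers. The query with $w_y$ copies of each $y\in v$ has $\mathrm{OPT}=0$ and violates (2). □

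### 4.2. Proof of Theorem 3.3

Both properties constrain each out-neighborhood separately. Fix $u$, and call $N\subseteq P$ *valid* if the property holds at $u$ when $N[u]=N\cup\{u\}$. We first show that bad queries, however long, are described by low-dimensional convex sets.

**Lemma 4.1** (Witness polyhedra). *There are polyhedra $K_v\subseteq\mathbb R^d_{\ge0}$ and $K_{v,t}\subseteq\mathbb R^d$, given by linear programs of polynomial size, such that $N$ is valid if and only if*

$$K_v(N):=K_v\cap\bigcap_{t\in N}K_{v,t}=\emptyset\qquad\text{for every }v\in P.$$

*One can take $d=k$ for convex α-reachability and $d=3k^2$ for $c$-correctness.*

*Proof.* We pad with zero coordinates when documents are short. For convex α-reachability, let $K_{v,t}$ be the set of $w$ for which the sum in (3) is at least 1, and let $K_v=K_{v,u}\cap\mathbb R^d_{\ge0}$. The claim follows from the minimax theorem and scaling.

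For $c$-correctness, use nonnegative variables $w_{yz},A_{yz},B_{yz}$ for $(y,z)\in v\times u$. Define $K_v$ by

$$A_{yz}+B_{yz}\ge w_{yz}\,m(y,z),\qquad B_{yz}\le A_{yz}+w_{yz}\,m(y,u),\tag{4}$$

together with $\sum B_{yz}\ge c\sum A_{yz}+1$. Define $K_{v,t}$ by

$$\sum_{y,z}\min\{A_{yz}+w_{yz}\,m(y,t),\ B_{yz}+w_{yz}\,m(z,t)\}\ \ge\ \sum_{y,z}B_{yz}.\tag{5}$$

The left side is concave, and (5) becomes a linear system with one auxiliary variable per pair.

Suppose $u$ is a local optimum for $q$ and $D(q,u)>cD(q,v)$. Group the tokens of $q$ by their nearest tokens $y\in v$ and $z\in u$. Let $w_{yz}$ be the size of a group, and let $A_{yz}$ and $B_{yz}$ be its total distances to $y$ and $z$. The triangle inequality gives (4). It also shows that the left side of (5) is at least $D(q,t)$, while the right side is $D(q,u)$. After scaling, we have a point of $K_v(N)$.

Conversely, take a rational point of $K_v(N)$. If $w_{yz}=0$, then $B_{yz}\le A_{yz}$, so setting both to zero preserves all the constraints. For each remaining pair, attach a token to $y$ and $z$ with $a=A_{yz}/w_{yz}$ and $b=B_{yz}/w_{yz}$. Give it multiplicity proportional to $w_{yz}$.

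By (1) and (4), up to a common factor, $D(q,u)=\sum B_{yz}$, $D(q,v)\le\sum A_{yz}$, and $D(q,t)$ is the left side of (5). So $u$ is a local optimum that is not $c$-approximate. □

This proof works for every $c\ge1$, and it yields the last claim of the theorem. For each $(u,v)$, maximize $\sum B_{yz}$ subject to $\sum A_{yz}\le1$, to (4), and to (5) for all out-neighbors $t$ of $u$. The least $c$ is the maximum of 1 and these values.

To find a small valid set we use iterative reweighting (Clarkson, 1995; Brönnimann & Goodrich, 1995). The usual ε-net analysis would multiply $d$ by a logarithm. We avoid this with the block argument that Bousquet et al. (2020) gave for stable sample compression.

**Algorithm 1** (Neighbors of $u$). If the empty set is valid, return it. Otherwise, for $\eta=1,2,4,\dots$, give every document weight 1 and repeat the following round until more than $6\eta\ln n$ doublings have occurred.

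1. Draw $2d$ blocks of $\lceil2\eta(d\ln4+\ln2n)/d\rceil$ documents each, independently and in proportion to weight. Let $N$ be the set drawn.
2. If $N$ is valid, return $N\setminus\{u\}$.
3. Pick $v$ with $K_v(N)\ne\emptyset$, and compute the lexicographically least point $\xi$ of $K_v(N)$. Let $R_v(\xi)=\{t:\xi\notin K_{v,t}\}$.
4. If $R_v(\xi)$ carries at most a $1/(2\eta)$ fraction of the weight, double the weights in it.

Each round takes polynomial time by linear programming.

*Size.* Let $N^*$ be a smallest valid set, of size $h\ge1$, and suppose $\eta\ge h$. Since $N^*$ is valid, it meets every set $R_v(\xi)$ found in step 3. After $s$ doublings, comparing its heaviest element with the total weight gives

$$2^{s/\eta}\le n\,e^{s/(2\eta)},$$

so $s<6\eta\ln n$. The algorithm therefore never passes the first $\eta\ge h$. Its output has size $O(h(d+\log n))$.

*Time.* It suffices to show that each round returns or doubles with probability at least $1/2$.

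The points of $K_v$ lexicographically below $\xi$ form a convex set disjoint from $\bigcap_{t\in N}K_{v,t}$. By Helly's theorem, at most $d+1$ of these sets already have empty intersection. The first set is among them, because all the others contain $\xi$. Hence there are $d$ blocks whose union $I$ is such that $\xi$ is the least point of $K_v(I)$.

Now fix $v$ and a choice of $d$ blocks in advance, and condition on the draws in them. If $K_v(I)\ne\emptyset$, this determines its least point $\xi_I$. If $R_v(\xi_I)$ has weight fraction above $1/(2\eta)$, the other $d$ blocks miss it with probability at most $4^{-d}/(2n)$.

A round that neither returns nor doubles produces such a miss, since $N\cap R_v(\xi)=\emptyset$. A union bound over the $n\binom{2d}{d}$ choices finishes the proof. □

### 4.3. Proof of Theorem 3.5: upper bound

The idea is to replace an edge to a target $v$ by $k$ edges to documents that each match all but one token of $v$. Averaging over them resembles the analysis of swaps in $k$-median local search (Arya et al., 2004), although here only documents in $P$ are available.

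We may assume $\ell<\infty$. Indeed, the bounds are the same for all $\ell\ge\Delta$, and one of the finitely many graphs on $P$ will then work for arbitrarily large $\ell$. Fix a small constant $\epsilon>0$ and set

$$W=\lceil\log_2(\ell/\epsilon)\rceil+2,\qquad H=\begin{cases}1+1/\epsilon&\text{if }c>\frac k{k-1},\\ 1+2^W\ell/\epsilon&\text{otherwise.}\end{cases}$$

**Cells.** Fix a vertex $u$. For $y\in T$, let $r(y)=m(y,u)$, and fix a nearest token of $u$, called the *anchor* of $y$. If $y\notin u$, its *level* is $\lfloor\log_2r(y)\rfloor$.

By the doubling property, the tokens of level $j$ split into $O(1)$ *cells*, each with a common anchor and diameter at most $\epsilon2^j$. There are $O(L)$ cells in all, and $O(\Lambda)$ cells in any $2W$ consecutive levels.

Order the tokens of each document arbitrarily. Call $v=(y_1,\dots,y_k)$ *narrow* if it has exactly $k$ tokens, none in $u$, whose levels differ by less than $W$. Its *type* is the list of their cells. Its *$i$-th key* consists of $i$, the anchor of $y_i$, and the list of cells of the other tokens. There are $O(L\Lambda^{k-2})$ keys.

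The *leader* of a key with index $i$ is a narrow document with that key that minimizes $r(y_i)$. Denote this minimum by $r_{\min}$. A narrow document is *exceptional* if, for some $i$, either

- (a) $r(y_i)\le r_{\min}/\epsilon$ for its $i$-th key, or
- (b) some $z,z'\in u$ satisfy $\epsilon\,r(y_i)<m(z,z')\le H\,r(y_i)$.

**Edges.** We link $u$ to three groups of documents, ignoring self-loops.

1. Choose a level $j$ and a subset $Z\subseteq u$. Choose at most $k-1$ cells with levels in $(j-W,j]$, at least one of them of level $j$. For every such choice, link to one document, if any exists, that meets each chosen cell and has a token within $2^{j-W+1}$ of each $z\in Z$.
2. Link to every leader.
3. For each type of an exceptional document, link to one document of that type.

The first two groups have size $O(L\Lambda^{k-2})$. So does the part of the third due to (a), because given the key, (a) leaves $O(1)$ cells for $y_i$.

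Condition (b) leaves $O(1)$ cells for $y_i$ when $c>k/(k-1)$, and $O(\Lambda)$ cells otherwise. Each other token then has $O(\Lambda)$ possible cells. So (b) contributes $O(\Lambda^{k-1})$ or $O(\Lambda^k)$ edges, respectively. The out-degree is $O(F)$.

**Progress.** Let $|q|\le\ell$ and let $v$ be optimal. For $x\in q$, let $y_x$ be its nearest token in $v$, and put $a_x=m(x,v)$ and $b_x=m(x,u)$. Then $r(y_x)\le a_x+b_x$. Write

$$A=\sum_x a_x=\mathrm{OPT}(q),\qquad B=\sum_x b_x=D(q,u),\qquad S=A+B.$$

We claim that

$$\min_{t\in N[u]}D(q,t)\le\frac Bk+2\epsilon S+\begin{cases}A&\text{if }c>\frac k{k-1},\\ (1-\frac1k)A&\text{otherwise.}\end{cases}\tag{6}$$

Since $A\le B$, any $t\in N[u]$ with $D(q,t)\le A+2\epsilon S$ proves (6). Call such a $t$ a *shortcut*.

If every $y_x$ lies in $u$, then $u$ is a shortcut. Otherwise let $j$ be the highest level of any $y_x$, so that $2^j\le S$. Call $y_x$ *high* if it lies outside $u$ and its level exceeds $j-W$.

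*Case 1: at most $k-1$ distinct tokens are high.* Choose their cells, and let $Z$ consist of the anchors of the other $y_x$. The document $v$ satisfies this choice, so the first group contains a document $t$ that does too. A high $y_x$ is within $\epsilon(a_x+b_x)$ of $t$. Any other $y_x$ is within $2^{j-W+2}\le\epsilon S/\ell$ of $t$. Summing over $x$ shows that $t$ is a shortcut.

*Case 2: $k$ tokens are high.* Then $v$ is narrow. If it is exceptional, the linked document of its type is a shortcut. Otherwise let $t_i$ be the leader of its $i$-th key, and write $r_i=r(y_i)$. The document $t_i$ is within $\epsilon r_h$ of $y_h$ for each $h\ne i$. Since (a) fails, it is also within $\epsilon r_i$ of the anchor of $y_i$.

Take $x\in q$ with $y_x=y_i$. For $h\ne i$ we have $m(x,t_h)\le a_x+\epsilon(a_x+b_x)$. To bound $m(x,t_i)$, let $z$ be the anchor of $y_i$ and let $z'$ be the token of $u$ nearest to $x$. Since (b) fails, there are two possibilities.

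- *$x$ is near:* $m(z,z')\le\epsilon r_i$. Then $m(x,t_i)\le b_x+2\epsilon(a_x+b_x)$.
- *$x$ is far:* $m(z,z')>Hr_i$. As $m(z,z')\le r_i+a_x+b_x$, we get $r_i<(a_x+b_x)/(H-1)$. Hence $m(x,t_i)\le a_x+(1+\epsilon)r_i\le a_x+2\epsilon(a_x+b_x)$.

Up to an error of $2\epsilon(a_x+b_x)$, the mean distance from $x$ to $t_1,\dots,t_k$ is thus at most $(1-\frac1k)a_x+\frac1kb_x$ if $x$ is near, and at most $a_x$ if $x$ is far. Summing proves (6) when $c>k/(k-1)$, and also when all tokens are near.

In the remaining situation, $H=1+2^W\ell/\epsilon$ and some token is far. Then $r_i<\epsilon S/(2^W\ell)$ for some $i$. Since $v$ is narrow, every $r_h$ is at most $\epsilon S/\ell$. Each $y_h$ is within $2r_h$ of $t_1$, so $t_1$ is a shortcut. This proves (6).

Inequality (6) is the hypothesis of Lemma 2.2 with $\rho=1/k+2\epsilon$ and approximation factor

$$\frac{1+2\epsilon}{1-1/k-2\epsilon}\qquad\text{or}\qquad\frac{1-1/k+2\epsilon}{1-1/k-2\epsilon},$$

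respectively. For small $\epsilon$ this factor is below $c$, which gives both correctness and the bound on steps. □

### 4.4. Proof of Theorem 3.5: lower bound

As in Lu & Tao (2025), we force every document in a small cluster to link to many distant ones.

Let $Q=4k$. A *star* has a base of $n_0$ equally spaced points on a unit segment, together with spikes $s_1,\dots,s_M$. The spike $s_i$ is at distance $Q^i$ from every base point and at distance $Q^i+Q^j$ from $s_j$. We use up to $k$ copies of the star, and write $(i,y)$ for the point $y$ in copy $i$. Points of distinct copies $i,i'$ are at distance $|i-i'|Q^{M+1}$.

This is a metric of aspect ratio at most $kQ^{M+1}n_0$. Its doubling dimension is bounded by an absolute constant, because each star has $O(1)$ spikes at any scale, and both the base and the copies lie along lines.

**The bound $\Omega(L\Lambda^{k-2})$, for every $c$.** Take $\lfloor M/W\rfloor$ disjoint blocks of $W$ consecutive indices in $\{1,\dots,M\}$. From each block, keep the $k$-tuples whose coordinate sum takes its most frequent value. The resulting set $J$ has size at least $\lfloor M/W\rfloor W^{k-1}/k$.

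Put $n_0=|J|$. The documents are

$$u_\gamma=\{(i,\gamma):i\le k\}\ \text{ for base points }\gamma,\qquad v_{\mathbf j}=\{(i,s_{j_i}):i\le k\}\ \text{ for }\mathbf j\in J.$$

Let $\mathbf j$ come from the block with largest index $e$. Query each $(i,s_{j_i})$ with multiplicity $Q^{e-j_i}$, and measure distances in units of $Q^e$. Then $v_{\mathbf j}$ costs 0 and every $u_\gamma$ costs $k$.

Any other $\mathbf j'\in J$ either has $j'_i>j_i$ for some $i$ or comes from a lower block. In the first case the $i$-th query token alone contributes at least $Q$. In the second, each of the $k$ tokens contributes more than 1. So $v_{\mathbf j}$ is the only improvement on $u_\gamma$, and every edge $u_\gamma\to v_{\mathbf j}$ is forced. The average degree is at least $|J|/2$.

**The bound $\Omega(\Lambda^k)$, for $c\le k/(k-1)$.** Use two stars with $M=W$ and $n_0=\binom Wk$. The documents are $u_\gamma=\{(1,\gamma),(2,\gamma)\}$ for base points $\gamma$, and $v_I=\{(1,s_i):i\in I\}$ for $k$-subsets $I$ of $\{1,\dots,W\}$.

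Given $\gamma$ and $I$, query each $(1,s_i)$, $i\in I$, with multiplicity $Q^{2W+1-i}$. Add $(2,\gamma)$ with multiplicity $(k-1)Q^W-1$. In units of $Q^{2W+1}$:

- $u_\gamma$ costs $k$, and every $u_{\gamma'}$ costs at least $k$.
- $v_I$ costs $k-1-Q^{-W}$.
- Any other $v_{I'}$ misses a queried spike. This adds at least $1+Q^{-W}$, so it costs at least $k$.

Without the edge $u_\gamma\to v_I$, the document $u_\gamma$ is a local optimum with ratio above $k/(k-1)$. The average degree is therefore at least $\binom Wk/2$.

**Parameters.** In both constructions $n_0\le M^k$, and queries have at most $2kQ^{2W}$ tokens. If $\Lambda$ exceeds a suitable constant, we can thus take $W=\Theta(\Lambda)$, with $W\le M=\Theta(L)$ in the first construction.

If $\Lambda$ is bounded, then $F=\Theta(L)$. The first construction with one-token documents and $W=1$ gives this bound using one-token queries. If $L$ is also bounded, two one-token documents suffice. □

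The proof of Theorem 3.4 is in Appendix A.

## 5. Conclusion

Greedy Chamfer search can be made reliable on every query by choosing the edges differently, with no change to the search. Convex α-reachability identifies the edges needed for geometric convergence, and the sparsest such graph has approximation threshold $\Theta(k+\log n)$ for $k$ up to polylog $n$. Two questions remain:

- **Correctness without speed.** For $c$-correct graphs, the threshold lies between $\Omega(k+\log n)$ and $O(k^2+\log n)$. We do not know its true order.
- **Construction time.** Algorithm 1 solves many linear programs. Can it be replaced by an $\tilde O(n^2)\,\mathrm{poly}(k)$-time algorithm, matching Chen & Zhang (2026) for $k=1$?

## References

Arora, S., Babai, L., Stern, J., and Sweedyk, Z. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.

Arya, V., Garg, N., Khandekar, R., Meyerson, A., Munagala, K., and Pandit, V. Local search heuristics for k-median and facility location problems. *SIAM J. Comput.*, 2004.

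Bousquet, O., Hanneke, S., Moran, S., and Zhivotovskiy, N. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

Brönnimann, H. and Goodrich, M. Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.*, 1995.

Chen, H. and Zhang, T. Nearly optimal sparse navigable graphs in general metrics. arXiv:2610.40146, 2026.

Clarkson, K. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.

Conway, A. et al. Efficiently constructing sparse navigable graphs. *SODA*, 2026.

Dinur, I. and Steurer, D. Analytical approach to parallel repetition. *STOC*, 2014.

Gollapudi, S., Krishnaswamy, R., Landrum, B., Rao, N., Shiragur, K., Silwal, S., and Wardhan, H. α-Reachable graphs for multi-vector nearest neighbor search. *1st Workshop on Vector Databases at ICML*, 2025.

Gowda, K. N. et al. ColPiPNN: Lifting partition-based graph construction for scalable multi-vector retrieval. arXiv:2612.02602, 2026.

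Indyk, P. and Xu, H. Worst-case performance of popular approximate nearest neighbor search implementations: Guarantees and limitations. *NeurIPS*, 2023.

Khanna, S., Padaki, A., and Waingarten, E. Sparse navigable graphs for nearest neighbor search: Algorithms and hardness. arXiv:2507.14060, 2025.

Khattab, O. and Zaharia, M. ColBERT: Efficient and effective passage search via contextualized late interaction over BERT. *SIGIR*, 2020.

Lu, S. and Tao, Y. Proximity graphs for similarity search: Fast construction, lower bounds, and Euclidean separation. arXiv:2509.07732, 2025.

Ma, L. and Mao, R. SJG: A skyline joint graph for multi-component approximate nearest neighbor search. arXiv:2611.29399, 2026.

Tian, Y. et al. GEM: A native graph-based index for multi-vector retrieval. arXiv:2603.20336, 2026.

Yin, Z. et al. DEG: Efficient hybrid vector search using the dynamic edge navigation graph. *SIGMOD*, 2025.

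## A. Proof of Theorem 3.4

We use two results of Dinur & Steurer (2014):

- Set Cover instances of size $N$ are NP-hard to approximate within $\delta_0\log N$, for some constant $\delta_0>0$.
- A Label Cover instance is a bipartite multigraph with a map $\pi_e$ from left labels to right labels on each edge $e$. Labels $\sigma,\tau$ on its endpoints satisfy $e$ if $\pi_e(\sigma)=\tau$. For every constant $C$, it is NP-hard to tell whether an instance of size $N$ is fully satisfiable or at most a $(\log N)^{-C}$ fraction of its edges can be satisfied.

Both reductions pass through a *serving problem*. It has *candidates* $t$ and at least one *target* $v$, with $g$ of these objects in total. Each pair has a rational vector $f_v(t)\in[1,2]^{k_v}$, where $k_v\le k$.

A set of candidates *serves* $v$ if some convex combination of their vectors $f_v(t)$ is at most $3/2$ in every coordinate. We require that each target can be served by at most two candidates. Let $h$ be the least size of a set that serves all targets.

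**Lemma A.1.** *Let $c=\frac{\alpha+1}{\alpha-1}$. From a serving problem one can build, in polynomial time, a dataset of $g^2$ documents with the following properties. Some convexly α-reachable graph has maximum out-degree at most $2gh$. Every $c$-correct graph has average out-degree at least $gh/8$.*

*Proof.* Form a gadget with a one-token document for each candidate and a $k_v$-token document for each target $v$. Distinct candidates are at distance 1, and distinct target tokens are at distance 2. The distances from a candidate $t$ to the tokens of $v$ are the coordinates of $f_v(t)$. All distances lie in $[1,2]$, so this is a metric.

As in Khanna et al. (2025), we replicate the gadget. Take $g$ copies, and scale copy $j$ by $(2\alpha)^j$. With $R=3\alpha/2$, place its tokens at distance $R(2\alpha)^j$ from all tokens of lower copies. A triangle that meets several copies has two equal sides and a third at most twice as long, so the result is a metric.

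*Upper bound.* Link each document $u$ to its whole copy, to a fixed document of copy 1, and to an optimal serving set in every higher copy. The out-degree is at most $2gh$.

Let $u$ lie in copy $j$. The lower copies together have diameter at most $2R(2\alpha)^{j-1}=R(2\alpha)^j/\alpha$, so the edge to copy 1 handles all their documents. For a document in a higher copy, Definition 3.1 asks for expected distance at most $R/\alpha=3/2$ in the units of that copy. The serving set achieves this for both candidates and targets.

*Lower bound.* Take a $c$-correct graph, a document $u$, and a higher copy, and use the units of that copy. We claim that each target $v$ in the copy is an out-neighbor of $u$, or is served by the candidates in the copy that are out-neighbors of $u$.

Suppose not. By separation there is a rational probability vector $w$ with $w\cdot f_v(t)>3/2$ for all these candidates $t$. Choose $\theta>3/2$ smaller than all these values and smaller than $\min\{2,R\}$. Fix $z\in u$. For each $y\in v$, attach a token to $y$ and $z$ with

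$$a=(R-\theta)/2,\qquad b=(R+\theta)/2,$$

and give it multiplicity proportional to $w_y$. By (1), the cost per query token is:

- $b$ for $u$, and at least $b$ for every document outside the copy;
- $a+w\cdot f_v(t)>b$ for each candidate out-neighbor $t$ in the copy;
- $a+2>b$ for every other target in the copy;
- $a$ for $v$.

So $u$ is a local optimum with ratio at least $b/a>\frac{R+3/2}{R-3/2}=c$, a contradiction.

Replacing each target out-neighbor by at most two candidates that serve it now gives a set serving all targets. Hence $u$ has at least $h/2$ out-neighbors in each higher copy. The average out-degree is at least $(g-1)h/4\ge gh/8$. □

Convexly α-reachable graphs are $c$-correct. So for both properties, the optimal average and maximum out-degrees all lie in $[gh/8,\,2gh]$. A hardness gap for $h$ therefore transfers with a loss of at most 16.

**Set Cover.** Let the sets be the candidates and the elements be the targets, with $k_v=1$. Put $f_v(t)=1$ if $v\in t$, and $f_v(t)=2$ otherwise. Then $h$ is the size of an optimal cover, which proves the first item.

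**Label Cover.** We encode agreement of labels as a linear dependence, in the spirit of Arora et al. (1997). Number the right labels by positive integers, and let

$$\phi(\tau)=\kappa\Big(1,\tau,\dots,\tau^{k-2},\,-\sum_{i=0}^{k-2}\tau^i\Big)\in\mathbb R^k,$$

where $\kappa>0$ is chosen so that all entries lie in $[-\frac12,\frac12]$. The coordinates of each $\phi(\tau)$ sum to zero. Any $k-1$ or fewer of these vectors are linearly independent, by the Vandermonde determinant.

Make $\deg(i)$ clones of each vertex $i$. A candidate is a clone together with one of its labels. There is a target $v$ for each edge $e\in E$ and each pair of clones of its two endpoints. Set

$$f_v(t)=\begin{cases}\frac32\mathbf 1+\phi(\pi_e(\sigma))&\text{if }t\text{ is the left clone of }v\text{ with label }\sigma,\\ \frac32\mathbf 1-\phi(\tau)&\text{if }t\text{ is the right clone of }v\text{ with label }\tau,\\ 2\cdot\mathbf 1&\text{otherwise.}\end{cases}$$

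The number $n=g^2$ of documents is polynomial in $N$ and does not depend on $k$, so we may take $k=k(n)$. We choose $C$ so that $(\log N)^{-C}<2/k^2$ for large $N$.

A pair of labels that satisfies $e$ serves $v$. A satisfiable instance therefore has $h\le\sum_i\deg(i)=2|E|$.

Conversely, suppose a set serves $v$ and has at most $k-1$ candidates on the two clones of $v$. We may drop the vectors $2\cdot\mathbf 1$ from the convex combination and renormalize. The resulting combination of the vectors $\pm\phi(\tau)$ is nonpositive and has coordinate sum zero, so it vanishes. By linear independence, some $\tau$ occurs with both signs. The set thus contains a pair of labels that satisfies $e$.

Now suppose $h\le k|E|/2$, and fix an optimal serving set. For each vertex $i$, select the clone with the fewest chosen labels, say $s_i$ of them. Then

$$\sum_{(i,j)\in E}(s_i+s_j)=\sum_i\deg(i)\,s_i\le h.$$

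So at least half of the edges have $s_i+s_j\le k-1$. Label each vertex uniformly at random from the chosen labels of its selected clone, or arbitrarily if there are none. Each of these edges is satisfied with probability at least $1/(s_is_j)\ge4/k^2$. Some labeling then satisfies a $2/k^2$ fraction of all edges.

Hence the unsatisfiable instances of the gap problem have $h>k|E|/2$. The gap for $h$ exceeds $k/4$, and the gap for the graph problems exceeds $k/64$. Finally, every rational $c>1$ equals $\frac{\alpha+1}{\alpha-1}$ for some rational $\alpha>1$, so the statement for $c$-correct graphs follows as well. □
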